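# THE BIC-TUNED ADAPTIVE LASSO IN HIGH-DIMENSIONAL ARDL MODELS WITH GARCH INNOVATIONS

Claude

*Autonomous unpublished manuscript*

JEL: C22, C52.

Keywords: ARDL, GARCH, adaLASSO, BIC, oracle property, Gaussian approximation.

**Abstract:** We prove that the two-step adaptive LASSO, with both regularization parameters chosen by the ordinary BIC among models of bounded size, has the oracle property in ARDL models with conditionally heteroskedastic errors and up to exponentially many candidate regressors. The criterion needs no correction for the number of candidates, and the errors need only slightly more than four moments. We also prove that the BIC-tuned first step attains the rate of the optimally tuned LASSO. The oracle property requires that the regressors discarded in the first step be kept in the second, with finite weights. If they are removed, the probability of selecting the correct model can converge to zero. We determine, up to a logarithmic factor, how large these weights may be, and we show that the moment condition cannot be lowered below four.

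## 1. Introduction

We study the estimator that is routinely applied to large autoregressive distributed lag (ARDL) models: a LASSO (Tibshirani, 1996) followed by an adaptive LASSO (adaLASSO; Zou, 2006), each tuned by the Bayesian information criterion (BIC). There are $T$ observations and $n$ candidate regressors, of which $s$ are relevant.

Medeiros and Mendes (2016, 2017) prove the oracle property of the adaLASSO with GARCH-type errors for deterministic regularization parameters that depend on unknown quantities. In their computations they use the BIC, as do Kock and Callot (2015). Kock et al. (2024) stress that this practice has no theoretical guarantee, and propose a plug-in rule for vector autoregressions with sub-Weibull, finitely dependent innovations.

Existing theory suggests that the BIC is the wrong tool. The best of $n$ irrelevant regressors lowers the least squares criterion by about $2\log n$, while the BIC charges $\log T$. Accordingly, Chen and Chen (2008), Wang et al. (2009), Fan and Tang (2013) and Ing (2020) all use penalties adjusted for a growing dimension. For Gaussian regression, Fan and Tang require a penalty of larger order than $\log n$.

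We show that no adjustment is needed. The BIC-tuned LASSO attains the rate $\sqrt{s\log(nT)/T}$ (Theorem 1), and the BIC-tuned adaLASSO is sign consistent and equivalent to oracle least squares (Theorem 2). The regressors may be correlated, no irrepresentable condition is imposed, and both $s$ and $\log n$ may grow like powers of $T$. The second result depends on keeping the discarded regressors in the second step. The version in Medeiros and Mendes (2017), which removes them, can be inconsistent when tuned by the BIC (Theorem 3).

The argument starts from a known idea: shrinkage offsets the gain from searching over regressors (Zou et al., 2007; Lockhart et al., 2014). For fixed regressors and Gaussian errors, Bellec and Zhang (2021) bound the variance of this offset, and Chetverikov et al. (2021) use degrees of freedom to study cross-validation with independent data. We need an exponential bound that covers a two-step estimator with lagged dependent variables and GARCH errors. We obtain it in a Gaussian problem from the classical change of variables formula (see Ramer, 1974). We then transfer it to all sparse points of the regularization paths at once, by a martingale central limit theorem for unions of boxes.

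Section 2 describes the model, Section 3 states the main results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in three appendices.

## 2. Model and Main Assumptions

We observe $(y_t,x_t)$, $t=1,\dots,T$, from the stationary solution of

$$y_t=\sum_{i=1}^p\phi_{0i}y_{t-i}+\sum_{i=0}^q\theta_{0i}'z_{t-i}+\varepsilon_t=\beta_0'x_t+\varepsilon_t,\qquad x_t\in\mathbb R^n. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and $\|\cdot\|_0$ for the number of non-zero entries. A vector is $k$-sparse if it has at most $k$ non-zero entries. The model may change with $T$, but the constants $C_0\ge1$, $\rho\in(0,1)$ and $d\in(2,3]$ below do not. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on these three and may change from line to line.

**Assumption** (Data Generating Process).

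- *(A1) The inverse of $1-\sum_i\phi_{0i}L^i$ is $\sum_{j\ge0}\gamma_jL^j$, with $|\gamma_j|\le C_0\rho^j$.*
- *(A2) $z_t=\sum_{j\ge0}\Psi_j\eta_{t-j}$ with $\|\Psi_j\|\le C_0\rho^j$. The process $\zeta_t=(\eta_t',\varepsilon_t)'$ is centered, strictly stationary and strong mixing, with $m$-th mixing coefficient at most $C_0\rho^m$.*
- *(A3) With $\mathcal F_t=\sigma(\zeta_t,\zeta_{t-1},\dots)$, $\mathbb E(\varepsilon_t\mid\eta_t,\mathcal F_{t-1})=0$ and $\sigma^2=\mathbb E\varepsilon_t^2\ge1/C_0$.*
- *(A4) $\|\varepsilon_0\|_{L^{2d}}\le C_0$, and $\|v'\eta_0\|_{L^{2d}}\le C_0\|v\|$ for all $v$.*
- *(A5) The support $S$ of $\beta_0$ has $s\ge1$ elements, and $\sum_i\|\theta_{0i}\|\le C_0$.*
- *(A6) The smallest eigenvalue of $\Sigma=\mathbb E x_tx_t'$ is at least $1/C_0$.*

These are essentially the assumptions of Medeiros and Mendes (2017), with uniform constants and with mixing imposed jointly on $\eta_t$ and $\varepsilon_t$. Put $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$ and

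$$\ell=\sqrt{\log(nT)},\qquad H=\ell+\big\|\max_j|x_{0j}|\big\|_{L^{2d}},\qquad \delta=H^d\Big(\frac{p+q+\ell^2}{\sqrt T}\Big)^{d-2}. \tag{2}$$

The number $\delta$ measures the accuracy of the Gaussian approximation. If the entries of $z_t$ are uniformly sub-exponential, then $H=O(p^{1/(2d)}+\ell^2)$. In that case $\delta$ decays polynomially even when $\log n$ is a small power of $T$.

### 2.1. ARDL-GARCH models

Let $\eta_t$ be independent of

$$\varepsilon_t=\sqrt{h_t}\,v_t,\qquad v_t\overset{\text{iid}}{\sim}(0,1),\qquad h_t=\alpha_0+\alpha_1\varepsilon_{t-1}^2+\pi_1h_{t-1}, \tag{3}$$

where $\alpha_0,\alpha_1>0$, $\pi_1\ge0$, $\alpha_1+\pi_1<1$, and $v_t$ has a density that is positive near zero. Then $\varepsilon_t$ is stationary and geometrically mixing. It satisfies (A4) for some $d>2$ if $\mathbb E(\alpha_1v_0^2+\pi_1)^2<1$ and $v_0$ has a moment of order above four (Lindner, 2009).

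This covers both Student $t(5)$ designs tabulated by Medeiros and Mendes (2017), whose theorem needs more than ten moments to allow $n>T$. Higher-order GARCH models and the family of Meitz and Saikkonen (2008) are covered under the corresponding mixing and moment conditions.

## 3. Results

Let $\mathrm{RSS}(\beta)=\sum_t(y_t-\beta'x_t)^2$. The LASSO and the adaLASSO minimize, respectively,

$$\mathrm{RSS}(\beta)+2\sqrt T\lambda_I\|\beta\|_1, \tag{4}$$

$$\mathrm{RSS}(\beta)+2\lambda\sum_{j=1}^n\frac{|\beta_j|}{|\widehat\beta_{I,j}|+\tau/\sqrt T}. \tag{5}$$

The choice $\tau=1$ is used in applied work, for instance by Medeiros et al. (2021). By $\tau=0$ we mean that the regressors with $\widehat\beta_{I,j}=0$ are removed.

The regularization parameters range over a deterministic closed set $\Lambda\subset[0,\infty)$ that meets $[\lambda,2\lambda]$ for every $\lambda\in[1,\sqrt T]$. Examples are a geometric grid and the whole half-line. Fix a maximal model size $K$. We define $\widehat\beta_I$, with parameter $\widehat\lambda_I$, as a minimizer of

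$$\mathrm{BIC}(\beta)=T\log[\mathrm{RSS}(\beta)/T]+\|\beta\|_0\log T \tag{6}$$

among the $K$-sparse solutions of (4). We define $\widehat\beta$ in the same way from (5). Some bound $K$ is needed when $n\ge T$, because an interpolating model has $\mathrm{BIC}=-\infty$. The criterion is evaluated at the penalized estimate, without refitting.

**Theorem 1.** *Assume (A1)–(A6). There is a constant $C$ such that, if $K\ge Cs$ and $K^2\ell^7\delta\to0$, then with probability converging to one*

$$\|\widehat\beta_I-\beta_0\|^2\le C\,\frac{s\log(nT)}{T}\qquad\text{and}\qquad\|\widehat\beta_I\|_0\le C\,\frac{s\log(nT)}{\log T}.$$

For $n\ge T$ this is the usual rate of the LASSO with an infeasible, correctly chosen penalty (Bickel et al., 2009). There is no condition on $\beta_{\min}$. With six moments, sub-exponential $z_t$ and fixed $p$ and $q$, both $s$ and $K$ can be as large as $T^{1/4}$, up to powers of $\ell$.

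For the main theorem, let $\widehat\beta_{ols}$ be the least squares estimator that uses only the regressors in $S$, and put $M=\min(|\Lambda|,s)$.

**Theorem 2.** *Assume (A1)–(A6) and $1\le\tau\le\ell$. There are constants $C$ and $c_*>0$ with the following property. Suppose that*

$$K\ge Cs,\qquad K^2s^3\ell^{22}\delta\to0,\qquad s\ell\le T^{c_*},\qquad\frac{\sqrt T\beta_{\min}}{s^{3/2}\ell^2}\to\infty, \tag{7}$$

*and*

$$\frac{\ell}{\tau}\left[\log(M\ell)+\frac{\log(s\ell)}{\tau\sqrt{\log T}}\right]\le c_*\log T. \tag{8}$$

*Then $\Pr[\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta_0)]\to1$ and $\sqrt T\,\|\widehat\beta-\widehat\beta_{ols}\|=o_p(1)$.*

Substituting $H=O(p^{1/(2d)}+\ell^2)$ in (2), and checking (7) and (8), gives the following cases.

**Corollary 1.** *Assume (A1)–(A6), uniformly sub-exponential entries of $z_t$, and $\beta_{\min}\ge s^{-1/2}/C_0$. Fix $a>0$. There is $c>0$, depending also on $a$, such that the conclusions of Theorem 2 hold if $Cs\le K\le T^c$, $p+q\le T^c$, and one of the following holds:*

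1. *$\tau=\ell$ and $n\le\exp(T^c)$;*
2. *$\tau=1$, $n\le T^a$ and $\log|\Lambda|=o(\sqrt{\log T})$;*
3. *$\tau=1$, $s\le(\log T)^a$ and $\log n\le(\log T)^2/(\log\log T)^3$.*

Case 2 justifies the customary weights, with a grid of polylogarithmic size, for every polynomial number of candidates. Case 1 shows that replacing $1/\sqrt T$ by $\sqrt{\log(nT)/T}$ in the weights is enough to reach exponentially many.

## 4. Counterexamples

The mechanism is visible with orthonormal regressors. An irrelevant regressor with $t$-statistic $g$ and penalty level $w<|g|$ lowers the criterion by $g^2-w^2$, rather than by $g^2$. This gain stays small because $w$ cannot fall much below $|g|$ without admitting many competitors, each of which costs $\log T$. Removing the competitors, or penalizing them too heavily, removes this protection.

**Theorem 3.** *Let $\Lambda=[0,\infty)$, and let $z_t\overset{\text{iid}}{\sim}\mathsf N(0,I)$ be independent of the errors (3), with $\sigma=1$. In each of the following cases $\Pr(\operatorname{supp}\widehat\beta=S)\to0$.*

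- *(a) $p=q=0$, $n\ge T$, $\beta_{0j}=s^{-1/2}$ on $S$, $s/\log T\to\infty$, (A4) and (7) hold, and $\tau=0$.*
- *(b) The setting is that of (a), except that $1\le\tau=o(\ell/\log T)$.*
- *(c) $y_t=z_t+\varepsilon_t$, $x_t=(y_{t-1},z_t)'$, $K=2$, $\tau>0$, $v_t$ is symmetric, and $\Pr(|\varepsilon_0|>u)\ge u^{-\kappa}$ for some $\kappa<4$ and all large $u$.*

Take $s=\lceil(\log T)^2\rceil$ in (b). The estimator fails if $\ell/\tau\gg\log T$, and by Theorem 2 it has the oracle property if $\ell/\tau\ll\log T/\log\ell$. For $\tau=1$ the boundary is therefore at $\log n\approx(\log T)^2$, up to powers of $\log\log T$.

Part (c) applies to Gaussian GARCH with $\mathbb E(\alpha_1v_0^2+\pi_1)^2>1$. It reflects the known slow convergence of least squares in that region (Mikosch and Stărică, 2000; Zhang and Ling, 2015).

## 5. Conclusions

The ordinary BIC is a valid way to tune both steps of the adaLASSO in high-dimensional ARDL models with GARCH errors, provided that no regressor is removed between the steps. We have not optimized the exponents in the growth conditions, and $c_*$ depends on the constants of the model. Our proofs require $K=o(T^{1/4})$. Whether the search can be extended to larger models is left open.

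## Appendix A. Proofs of the Theorems

### A.1. Preliminaries

Put $b_0=\sqrt T\beta_0$, $\widehat\Sigma=T^{-1}\sum_tx_tx_t'$, $\widehat g=T^{-1/2}\sum_tx_t\varepsilon_t$ and $\Omega=\mathbb E\varepsilon_t^2x_tx_t'$, and let $G\sim\mathsf N(0,\Omega)$. For $b=\sqrt T\beta$,

$$\mathrm{RSS}(\beta)=\sum_t\varepsilon_t^2+2Q(b),\qquad Q(b)=\tfrac12(b-b_0)'\widehat\Sigma(b-b_0)-\widehat g'(b-b_0).$$

Call $b$ a *$w$-minimizer* if it minimizes $Q(b)+\sum_jw_j|b_j|$. Problem (4) has $w_j=\lambda_I$. Problem (5) has $w_j=\lambda/(|a_j|+\tau)$, where from now on $a=\sqrt T\widehat\beta_I$.

Suppose that $K\ge s$ and $K^2\ell^4\delta\to0$. Since $\delta\ge T^{-1/2}$, this implies $K\ell^2=o(T^{1/4})$. By Lemma 2, and by Lemma 3 applied to $2n$ half-spaces, with probability converging to one

$$\|\widehat g\|_\infty\le C_1\ell,\qquad\|\widehat\Sigma-\Sigma\|_\infty\le\ell\delta,\qquad\Big|T^{-1}\sum_t\varepsilon_t^2-\sigma^2\Big|\le T^{-1/4}. \tag{9}$$

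We work on this event, with $T$ large, and record three consequences. First,

$$0.9\|v\|^2/C_0\le v'\widehat\Sigma v\le C\|v\|^2\quad\text{whenever }\|v\|_1\le4\sqrt K\|v\|. \tag{10}$$

Second, let $b$ be a $K$-sparse $w$-minimizer with $w_j\le C\ell$ on $S$. Comparison with $b_0$ gives $Q(b)\le\|w_S\|\|b-b_0\|$. Hence $\|b-b_0\|\le C\ell\sqrt K$ and

$$\|b-b_0\|_1\le CK\ell,\qquad\|(\widehat\Sigma-\Sigma)(b-b_0)\|_\infty\le CK\ell^2\delta. \tag{11}$$

The same holds if the minimization is restricted to a set of at most $K$ coordinates containing $S$.

Third, let $b$ and $b^*$ be $K$-sparse with $Q(b^*)=o(T)$, and let the BIC of $b$ be no larger than that of $b^*$. Exponentiating (6) gives

$$Q(b)-Q(b^*)\le\tfrac12\sigma^2[1+o(1)]\,(\|b^*\|_0-\|b\|_0)\log T. \tag{12}$$

We also use a population problem. For $g\in\mathbb R^n$ and $w\in[0,\infty)^n$, let $B(g,w)$ minimize

$$\tfrac12(b-b_0)'\Sigma(b-b_0)-g'(b-b_0)+\sum_jw_j|b_j|.$$

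Call $b$ an *$\iota$-solution for $(g,w)$* if, for every $j$, the number $[g-\Sigma(b-b_0)]_j$ is within $\iota$ of $w_j\operatorname{sign}(b_j)$ when $b_j\ne0$, and within $\iota$ of $[-w_j,w_j]$ when $b_j=0$.

**Lemma 1.** *(1) $\|B(g,w)-B(\bar g,\bar w)\|\le C_0(\|g-\bar g\|+\|w-\bar w\|)$. (2) If $b$ is an $\iota$-solution for $(g,w)$ and $\bar w_j\ge w_j+\iota$ for all $j$, then*

$$\|B(g,\bar w)-b\|^2\le C_0^2\sum_{j:\,b_j\ne0}(\bar w_j-w_j+\iota)^2.$$

*Proof.* By strong convexity, the distance from a point to the minimizer is at most $C_0$ times the norm of any subgradient at that point. In (1), the objective for $(g,w)$ has a subgradient at $B(\bar g,\bar w)$ of norm at most $\|g-\bar g\|+\|w-\bar w\|$. In (2), the objective for $(g,\bar w)$ has a subgradient at $b$ whose $j$-th entry vanishes if $b_j=0$ and is otherwise at most $\bar w_j-w_j+\iota$ in absolute value. □

### A.2. Proof of Theorem 1

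We start with the standard bounds for a large penalty (Bickel et al., 2009). Let $\lambda_I\ge2C_1\ell$, let $b$ be any LASSO solution, and put $\Delta=b-b_0$. Comparison with $b_0$ gives

$$\Delta'\widehat\Sigma\Delta+\lambda_I\|\Delta_{S^c}\|_1\le3\lambda_I\|\Delta_S\|_1.$$

By (10), $\|\Delta\|\le C\lambda_I\sqrt s$ and $\|\Delta\|_1\le C\lambda_Is$. On the support of $b$ the first-order conditions give $|(\widehat\Sigma\Delta)_j|\ge\lambda_I/2$, and hence $|(\Sigma\Delta)_j|\ge\lambda_I/4$. Thus $\|b\|_0\le16\|\Sigma\Delta\|^2/\lambda_I^2\le Cs\le K$.

Now let $\Delta=a-b_0$ and $k=\|a\|_0$. The set $\Lambda$ meets $[2C_1\ell,4C_1\ell]$, and a solution there has $|Q|\le Cs\ell^2$. Since $\log T\le\ell^2$, (12) yields

$$Q(a)+ck\log T\le Cs\ell^2. \tag{13}$$

If $\widehat\lambda_I\ge2C_1\ell$, then $k\le Cs$ and $Q(a)\ge c\|\Delta\|^2-C\ell\sqrt s\|\Delta\|$, so (13) gives the result.

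For the other case, put $\iota=1/(3C_0\ell)$. Apply Proposition 2, with $A=I$ and $x=\ell^2$, to the maps $g\mapsto B(g,\lambda'\mathbf 1)-b_0$, where $\lambda'$ runs over the multiples of $\iota$ in $[0,3C_1\ell]$. There are $O(\ell^2)$ such maps, and each is $C_0$-Lipschitz. Let $\mathcal G$ be the set on which all these conclusions hold and $\|g\|_\infty\le C\ell$. Then $\Pr(G\in\mathcal G)\to1$.

Suppose that $\widehat\lambda_I<2C_1\ell$. Outside an event of vanishing probability, Proposition 1 gives $g\in\mathcal G$ such that $a$ is an $\iota$-solution for $(g,\widehat\lambda_I\mathbf 1)$ and $|g_j-\widehat g_j|\le\iota$ on the support of $\Delta$. Choose $\lambda'\in[\widehat\lambda_I+\iota,\widehat\lambda_I+2\iota]$. By Lemma 1, $\|B(g,\lambda'\mathbf 1)-a\|\le\sqrt k/\ell$. Since $\Delta$ is $(k+s)$-sparse,

$$\widehat g'\Delta\le\frac{\|\Delta\|^2}{4C_0}+C(k+s+\ell^2)+\iota\sqrt{k+s}\,\|\Delta\|.$$

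By (10), $Q(a)\ge c\|\Delta\|^2-C(k+s+\ell^2)$. Together with (13) this gives $c\|\Delta\|^2+k(c\log T-C)\le Cs\ell^2$. □

### A.3. Proof of Theorem 2

Put $\mu=\sqrt T\beta_{\min}$. By Theorem 1 we may assume that $\|a-b_0\|\le C\ell\sqrt s$ and $\|a\|_0\le Cs\ell^2$. Then $|a_j|\ge\mu/2$ on $S$. The first-order conditions on $S$ give $\widehat\lambda_I\sqrt s=\|[\widehat g-\widehat\Sigma(a-b_0)]_S\|$, so $\widehat\lambda_I\le C\ell$.

Let $b^o=\sqrt T\widehat\beta_{ols}$ and $\widehat r=\widehat g-\widehat\Sigma(b^o-b_0)$. Then $\widehat r_S=0$, and both $\|b^o-b_0\|$ and $\|\widehat r\|_\infty$ are at most $C\ell\sqrt s$.

Let $b=\sqrt T\widehat\beta$, with selected parameter $\lambda$ and weights $w$. Put $e=b-b^o$. Let $f$ be $b$ with its coordinates in $S$ set to zero, and put $J=\operatorname{supp}f$ and $k=|J|$. Then $\|f\|\le\|e\|$, $\|w_S\|\le2\lambda\sqrt s/\mu$, and

$$Q(b)-Q(b^o)=\tfrac12e'\widehat\Sigma e-\widehat r'f. \tag{14}$$

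Comparing the penalized objective at $b$ and at $b^o$,

$$\tfrac12e'\widehat\Sigma e+\sum_{j\in J}w_j|f_j|\le\widehat r'f+\|w_S\|\|e\|. \tag{15}$$

**Step 1: reduction.** For any value of $\lambda$, the weights outside $S$ are at least $\lambda/(C\ell\sqrt s)$. Choose $\lambda_+=C_2s\ell^2$ so that they exceed $2\|\widehat r\|_\infty+1$ whenever $\lambda\ge\lambda_+$.

Take a point of $\Lambda\cap[\lambda_+,2\lambda_+]$. By (7), its weights on $S$ have norm $o(1)$, so the minimizer restricted to $S$ is within $o(1)$ of $b^o$. It therefore satisfies the first-order conditions outside $S$, and is an unrestricted minimizer with support $S$. By (12),

$$Q(b)-Q(b^o)\le\tfrac12\sigma^2[1+o(1)](k_--k)\log T+o(1),$$

where $k_-$ is the number of $j\in S$ with $b_j=0$.

Fix $\nu\in(0,1)$. We show below that, if $c_*$ is small enough given $\nu$,

$$Q(b)-Q(b^o)\ge c\|e\|^2-C\nu k\log T-o(1), \tag{16}$$

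with $c$ and $C$ independent of $\nu$. Choose $\nu$ so that $C\nu\le1/(4C_0)\le\sigma^2/4$. Since $\|e\|^2\ge k_-\mu^2/4$ and $\mu^2/\log T\to\infty$, the last two displays give $\|e\|^2+k\log T=o(1)$. This proves the theorem.

By (14), inequality (16) holds when $k=0$. From now on $k\ge1$.

**Step 2: large $\lambda$.** Let $\lambda\ge\lambda_+$. Then (15) gives $\frac12\sum_Jw_j|f_j|\le\|w_S\|\|e\|$, so $\|f\|_1\le Cs\ell\|e\|/\mu$. Hence $|\widehat r'f|\le Cs^{3/2}\ell^2\|e\|/\mu=o(1)\|e\|$, and (16) follows from (14).

In the remaining steps $\lambda<\lambda_+$, so $\|w_S\|=o(1)$.

**Step 3: a good set of Gaussian scores.** Define $Ag=g-\Sigma_{\cdot S}\Sigma_{SS}^{-1}g_S$, so that $\|A\|\le C$. Put

$$\iota=\frac1{s\ell^6},\qquad u=\sqrt{\nu\log T},\qquad\chi=1+\frac{C_3\log(s\ell)}{u},\qquad\lambda_-=2C_4\ell(\tau+2\chi).$$

For small $c_*$ we have $\chi\le u\le\ell$, and thus $\lambda_-\le C\ell^2$. Define two finite sets,

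$$\mathcal N_1=\{\iota\lceil t/\iota\rceil+\iota:\ t\in\Lambda,\ t\le C\ell\},\qquad\mathcal N_2=\ell^{-2}\mathbb Z\cap[0,\lambda_-+1].$$

They satisfy $|\mathcal N_1|\le CM\ell^7$ and $|\mathcal N_2|\le C\ell^4$. For $\lambda_1\in\mathcal N_1$, $\lambda_2\in\mathcal N_2$ and each integer $k\ge1$, let

$$a^*(g)=B(g,\lambda_1\mathbf 1),\qquad w_j^*(g)=\min\Big\{\frac{\lambda_2}{|a_j^*(g)|+\tau},\,C_5\ell\sqrt k\Big\}+\frac1{\ell^2\sqrt s}.$$

The constant $C_5$ is fixed in Step 4, in terms of $C_4$ and the constants of the model only. Let $F(g)$ be $B(g,w^*(g))$ with its coordinates in $S$ set to zero.

On $[0,\infty)$, the function $t\mapsto\min\{\lambda_2/(t+\tau),P\}$ has Lipschitz constant at most $\min(P/\tau,\lambda_2/\tau^2)$. By Lemma 1, $F$ is therefore Lipschitz with constant

$$L_k=C\,\frac\ell\tau\,\min\Big(\sqrt k,\ 1+\frac\chi\tau\Big).$$

Let $R=C\ell\sqrt s$ exceed the bound on $\|a-b_0\|$ by at least one. Let $\mathcal G$ be the set of $g$ for which:

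- (i) $\|Ag\|_\infty\le C_4\ell$;
- (ii) for each $\lambda_1\in\mathcal N_1$ with $\|a^*(g)-b_0\|\le R$, every $j\notin S$ with $|(Ag)_j|\ge u$ has $|a_j^*(g)|\le\chi$;
- (iii) for each $(\lambda_1,\lambda_2,k)$, $g$ lies in the set given by Proposition 2 for $F$, with $x=x_k=\log(|\mathcal N_1||\mathcal N_2|k^2\ell)$.

For $g=G$, (i) fails with vanishing probability if $C_4$ is large. By Lemma 4, (ii) fails with probability at most $C(s\ell)^{9-cC_3}$, which vanishes if $C_3$ is large. Property (iii) fails with probability at most $\sum_kk^{-2}/\ell$. Hence $\Pr(G\in\mathcal G)\to1$.

**Step 4: transfer.** By Proposition 1, we may assume that there is $g\in\mathcal G$ such that $a$ is an $\iota$-solution for $(g,\widehat\lambda_I\mathbf 1)$, $b$ is an $\iota$-solution for $(g,w)$, and $|g_j-\widehat g_j|\le\iota$ on $S\cup J$.

Put $r=Ag$ and $\tilde r=g-\Sigma(b^o-b_0)$. By (9), $|\tilde r_j-\widehat r_j|\le2\iota$ on $S\cup J$, so $\|\tilde r_S\|\le2\iota\sqrt s$. Since $r=A\tilde r$, it follows that $\|r-\tilde r\|\le C\iota\sqrt s$. Thus $\|(\widehat r-r)_J\|=o(\sqrt k)$, and (15) becomes

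$$\tfrac12e'\widehat\Sigma e+\sum_Jw_j|f_j|\le r'f+o(1)\sqrt k\|e\|. \tag{17}$$

Likewise, by (10) and (14), inequality (16) will follow from

$$r'f\le\frac{\|e\|^2}{4C_0}+C\nu k\log T. \tag{18}$$

From (17) and (i), $\|e\|\le C\ell\sqrt k$. We fix $C_5$ so that

$$\|g-\Sigma(b-b_0)\|_\infty=\|\tilde r-\Sigma e\|_\infty\le C_5\ell\sqrt k-1. \tag{19}$$

Finally, choose $\lambda_1\in\mathcal N_1\cap[\widehat\lambda_I+\iota,\widehat\lambda_I+2\iota]$. Lemma 1 gives

$$\|a-a^*(g)\|\le C\iota\ell\sqrt s\le1. \tag{20}$$

**Step 5: intermediate $\lambda$.** Let $\lambda\ge\lambda_-$. If $j\notin S$ and $|r_j|\ge u$, then (ii) and (20) give $|a_j|\le2\chi$, so $w_j\ge2C_4\ell\ge2|r_j|$. Hence $|r_j|\le u+w_j/2$ for every $j\in J$. By (17),

$$r'f\le u\sqrt k\|e\|+\tfrac12r'f+o(1)\sqrt k\|e\|.$$

Therefore $r'f\le3u\sqrt k\|e\|\le\|e\|^2/(4C_0)+9C_0u^2k$, which is (18).

**Step 6: small $\lambda$.** Let $\lambda<\lambda_-$, and choose $\lambda_2\in\mathcal N_2\cap[\lambda,\lambda+\ell^{-2}]$. Put $\tilde w_j=\min(w_j,C_5\ell\sqrt k)$. By (19), $b$ is also an $\iota$-solution for $(g,\tilde w)$.

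By (20), replacing $a^*(g)$ by $a$ changes each $w_j^*(g)$ by at most $C\ell^2\cdot\iota\ell\sqrt s=C/(\ell^3\sqrt s)$. Consequently, for all $j$,

$$\iota\le w_j^*(g)-\tilde w_j\le\frac2{\ell^2\sqrt s}+\frac1{\ell^2(|a_j|+\tau)}.$$

The right side is at most $3/(\ell^2\sqrt s)$ on $S$ and at most $3/\ell^2$ on $J$. Lemma 1 then gives $\|F(g)-f\|\le C\sqrt k/\ell^2\le\sqrt k/\ell$. By (i) and (iii),

$$r'f\le\frac{\|f\|^2}{4C_0}+CL_k(k+x_k).$$

Since $x_k\le C\log(M\ell)+2k$, the two bounds in the definition of $L_k$ and condition (8) give

$$L_k(k+x_k)\le Ck\,\frac\ell\tau\left[\log(M\ell)+\frac{\log(s\ell)}{\tau\sqrt{\nu\log T}}\right]\le Cc_*\nu^{-1/2}k\log T.$$

This proves (18) when $c_*\le\nu^{3/2}$. □

### A.4. Proof of Theorem 3

*The first step in (a) and (b).* Here $\Sigma=I$. Given the errors, the $\widehat g_j$ are independent centered normal variables with a common variance $1+o_p(1)$. Let $g_{(1)}>g_{(2)}>\cdots$ be the ordered values of $|\widehat g_j|$, $j\notin S$, attained at $j_1,j_2,\dots$.

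We use standard facts on normal order statistics. The gaps $g_{(1)}^2-g_{(2)}^2$ and $g_{(2)}^2-g_{(3)}^2$ converge in law to exponential variables, and $g_{(1)}-g_{(K+1)}=O_p(\log K/\ell)$. Since $n/K\ge T^{3/4}$, with probability converging to one $g_{(K+1)}^2\ge1.4\log T$ and $g_{(1)}\ge c\ell$. All statements below hold with probability converging to one.

Let $\iota_0=CK\ell^2\delta$ be the bound in (11), and let $b$ be any minimizer covered by (11). Each coordinate over which we minimize is the soft-thresholding, at level $w_j$, of a number within $\iota_0$ of $b_{0j}+\widehat g_j$. Hence $S\subset\operatorname{supp}b$ and, since $K\ell\iota_0\to0$,

$$2Q(b)=\sum_{j\in\operatorname{supp}b}(w_j^2-\widehat g_j^2)+o(1). \tag{21}$$

A restricted minimizer is also an unrestricted one if $w_j\ge|\widehat g_j|+\iota_0$ on all excluded coordinates.

As in A.3, $\widehat\lambda_I\le C\ell$. Suppose that $\widehat\lambda_I>g_{(2)}+\iota_0$. Then $\operatorname{supp}a\subset S\cup\{j_1\}$. At $\lambda_I=g_{(3)}+\iota_0$ there is a solution supported in $S\cup\{j_1,j_2\}$. By (21), its value of $2Q$ is lower by at least $s(g_{(2)}^2-g_{(3)}^2)-O_p(1)$. As $s/\log T\to\infty$, this contradicts (12). Since also $\|a\|_0\le K$, we obtain

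$$g_{(K+1)}-\iota_0\le\widehat\lambda_I\le g_{(2)}+\iota_0.$$

Put $\bar a=g_{(2)}+\iota_0-\widehat\lambda_I\ge0$ and $D=\ell(g_{(1)}-g_{(2)}-2\iota_0)$. Then $D>0$, $1/D=O_p(1)$, and

$$|a_{j_1}|\ge\bar a+D/\ell,\qquad|a_j|\le\bar a\quad\text{for }j\notin S\cup\{j_1\}.$$

Every vector supported on $S$ has $2Q\ge-\sum_S\widehat g_j^2-o(1)$.

*(a)* The set $J=\operatorname{supp}a\setminus S$ is not empty, and $\widehat g_j^2\ge1.3\log T$ on $J$. By (21), the second-step solution at $\lambda=0$ has $2Q\le-\sum_S\widehat g_j^2-1.3|J|\log T+o(1)$. By (12), the BIC cannot select a vector with support $S$.

*(b)* Now $\ell/\log T\to\infty$, so $|a_{j_1}|\le g_{(1)}-g_{(K+1)}+2\iota_0\le1\le\tau$. Take $\lambda=(g_{(2)}+\iota_0)(\bar a+\tau)$. Then $\|w_S\|=o(1)$, $w_j\ge g_{(2)}+\iota_0$ outside $S\cup\{j_1\}$, and

$$w_{j_1}\le(g_{(1)}-\iota_0)\Big(1-\frac D{2\ell\tau}\Big).$$

So there is a solution with support $S\cup\{j_1\}$ and $2Q\le-\sum_S\widehat g_j^2-cD\ell/\tau+o(1)$. Since $\ell/\tau\gg\log T$, (12) again excludes the support $S$.

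*(c)* Put $u=\sqrt T\log T$, and let $N$ count the $t\le T$ with $|\varepsilon_t\varepsilon_{t-1}|\ge u$. Since $|\varepsilon_t\varepsilon_{t-1}|\ge\sqrt{\alpha_1}\,\varepsilon_{t-1}^2|v_t|$, the mean of $N$ is at least a multiple of $Tu^{-\kappa/2}$, which grows like a power of $T$. Geometric mixing gives $\operatorname{Var}N=O(\log T\cdot\mathbb EN)$, so $N\to\infty$ in probability.

Given all the $|\varepsilon_t|$, the signs of the products $\varepsilon_t\varepsilon_{t-1}$ are independent and symmetric. By Erdős (1945), the conditional probability of $|\sum_t\varepsilon_t\varepsilon_{t-1}|<u$ is $O(N^{-1/2})$. Hence $|\widehat g_1|\ge\frac12\log T$ with probability converging to one.

Moreover, $\widehat g_2=O_p(1)$ and $\widehat\Sigma\to\operatorname{diag}(2,1)$ in probability. The solution at $\lambda=0$ therefore has a residual sum of squares below that of $\widehat\beta_{ols}$ by at least $c(\log T)^2$. As $\mathrm{RSS}(\widehat\beta_{ols})=O_p(T)$, its BIC is below that of every vector with support $S$. □

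## Appendix B. Properties of $x_t$ and $\widehat g$

We use two mixing inequalities (Davidson, 1994, Theorem 14.2 and Corollary 14.3). Let $X$ be $\mathcal F$-measurable, and let $\alpha$ be the mixing coefficient between $\mathcal F$ and $Y$. Then, for $r>1$ and $1/r+1/r'<1$,

$$\mathbb E|\mathbb E(Y|\mathcal F)-\mathbb EY|\le6\alpha^{1-1/r}\|Y\|_{L^r},\qquad|\operatorname{Cov}(X,Y)|\le C\alpha^{1-1/r-1/r'}\|X\|_{L^r}\|Y\|_{L^{r'}}.$$

**Lemma 2.** *Assume (A1)–(A5) and $\delta\le1$. Then:*

1. *$\|\Sigma\|+\|\Omega\|\le C$.*
2. *There is an integer $m\le C(p+q+\ell^2)$ such that $\mathbb E\|\mathbb E(W_t|\mathcal F_{t-m})-\mathbb EW_t\|_\infty\le1/T$, both for $W_t=x_tx_t'$ and for $W_t=\varepsilon_t^2x_tx_t'$.*
3. *$\mathbb E\|\widehat\Sigma-\Sigma\|_\infty\le C\delta$ and $\operatorname{Var}(T^{-1}\sum_t\varepsilon_t^2)\le C/T$.*

*Proof.* By (A1), (A2) and (A5), $(y_t,z_t')'=\sum_k\Phi_k\zeta_{t-k}$, where $\sum_k\|\Phi_k\|\le C$ and $\sum_{k>q+i}\|\Phi_k\|\le Ce^{-ci}$.

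(1) By Young's inequality, $v'x_t=\sum_kX_k$ with $X_k=c_k'\zeta_{t-k}$ and $\sum_k\|c_k\|^2\le C\|v\|^2$. For $k_1\le\dots\le k_4$, separate the first or the last factor and use the covariance inequality with exponents $2d$ and $2d/3$. This gives

$$|\mathbb EX_{k_1}X_{k_2}X_{k_3}X_{k_4}|\le Ce^{-c(k_2-k_1)-c(k_4-k_3)}\prod_i\|c_{k_i}\|.$$

Summing, $\mathbb E(v'x_t)^4\le C\|v\|^4$. The Cauchy–Schwarz inequality gives (1).

(2) Truncate the representation of each $x_{tj}$ at lag $p+q+i$. Each entry of $W_t$ is then within $Ce^{-ci}$ in $L^1$ of a function of $\zeta_t,\dots,\zeta_{t-p-q-i}$ that is bounded in $L^{d/2}$. With $m=p+q+2i$, the first mixing inequality bounds the expectation in (2) by $Cn^2e^{-ci}$. Take $i=\lceil C\ell^2\rceil$.

(3) Martingale differences $D_t\in\mathbb R^N$ satisfy $\mathbb E\|\sum_tD_t\|_\infty^2\le C\log(2N)\sum_t\mathbb E\|D_t\|_\infty^2$. This follows from the 2-smoothness of the $r$-norm with $r=2+\log N$ (Pinelis, 1994). Apply it to $x_tx_t'-\mathbb E(x_tx_t'|\mathcal F_{t-m})$ along each residue class modulo $m$. With (2), we get

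$$\mathbb E\|\widehat\Sigma-\Sigma\|_\infty\le C\ell H^2\sqrt{m/T}+1/T\le C\delta.$$

The variance bound follows from the covariance inequality. □

A *box* is a non-empty product of $n$ closed intervals, possibly unbounded. The next proof uses the soft-maximum method of Chatterjee (2005) and Chernozhukov et al. (2013). Related versions are given by Belloni and Oliveira (2018) for martingales and by Peccati and Turchi (2023) for min-max statistics.

**Lemma 3.** *Assume (A1)–(A5) and $\delta\le1$. Let $U$ be a union of at most $e^N$ boxes, where $N\ge\log(2n)$, and let $0<\iota\le1$. Then*

$$\Pr(\widehat g\in U)\le\Pr\Big(\min_{g\in U}\|G-g\|_\infty\le\iota\Big)+C\delta N^2/\iota^3.$$

*Proof.* Let $\varphi$ be a smooth function whose partial derivatives of each of the orders one, two and three have absolute values summing to at most $D$. We first show that

$$|\mathbb E\varphi(\widehat g)-\mathbb E\varphi(G)|\le CD\delta. \tag{22}$$

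Put $\xi_t=x_t\varepsilon_t$ and $V_t=T^{-1/2}\sum_{1\le i\le t}\xi_i$. Let $G_1,\dots,G_T$ be independent copies of $G$, independent of the data, and let $\varphi_t(v)=\mathbb E\varphi(v+T^{-1/2}\sum_{i>t}G_i)$. The difference in (22) equals

$$\sum_t\mathbb E\big[\varphi_t(V_{t-1}+\xi_t/\sqrt T)-\varphi_t(V_{t-1}+G_t/\sqrt T)\big].$$

Expand both terms around $V_{t-1}$, with a second-order remainder. The first-order terms have mean zero by (A3).

In each remainder, replace the Hessian at the intermediate point $\bar V$ by the Hessian at $V_{t-m}$. In the entrywise 1-norm the two differ by at most $2D\min(1,\|\bar V-V_{t-m}\|_\infty)\le2D\|\bar V-V_{t-m}\|_\infty^{d-2}$. Both $\|\xi_t\|_\infty$ and $\|G_t\|_\infty$ have $L^d$ norm at most $CH$. By Hölder's inequality, the replacements cost at most $CDH^d(m/\sqrt T)^{d-2}\le CD\delta$ in total.

What remains is $(2T)^{-1}\sum_t\mathbb E\operatorname{tr}[\nabla^2\varphi_t(V_{t-m})(\xi_t\xi_t'-\Omega)]$. By Lemma 2(2), it is at most $D/T$ in absolute value. This proves (22).

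We may assume $U\ne\mathbb R^n$. Each box is defined by at most $2n$ inequalities $\pm g_j-\text{const}\le0$. Let $h(g)$ be the minimum over the boxes of the largest of these left sides. Then $h\le0$ on $U$, and outside $U$ the function $h$ is the distance to $U$ in $\|\cdot\|_\infty$.

Replace each maximum $\max_iy_i$ by $\vartheta^{-1}\log\sum_ie^{\vartheta y_i}$, and the minimum by its analogue, with $\vartheta=4N/\iota$. The resulting function $\tilde h$ is within $\iota/4$ of $h$. For $i\le3$, the partial derivatives of order $i$ of each soft maximum or minimum have absolute sum at most $C\vartheta^{i-1}$. By the chain rule the same holds for $\tilde h$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/4]$ and to zero on $[3/4,\infty)$. The lemma follows from (22) with $\varphi=\psi(\tilde h/\iota)$, for which $D\le CN^2/\iota^3$. □

**Proposition 1.** *Assume (A1)–(A6), $K\ge s$, $0<\iota\le1$ and $K^2\ell^4\delta/\iota^3\to0$. Let $\mathcal G$ be deterministic Borel sets with $\Pr(G\in\mathcal G)\to1$, and fix a constant $\bar C$. With probability converging to one, the following holds.*

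*For $i=1,2$, let $w^i\in[0,T]^n$ be any vector that is constant outside some set of at most $K$ coordinates and is at most $\bar C\ell$ on $S$. Let $b^i$ be any $K$-sparse $w^i$-minimizer. Then there is $g\in\mathcal G$ such that $b^i$ is an $\iota$-solution for $(g,w^i)$, $i=1,2$, and $|g_j-\widehat g_j|\le\iota$ on $S\cup\operatorname{supp}b^1\cup\operatorname{supp}b^2$.*

*Proof.* Work on the event (9). The vectors $g\in\mathbb R^n$ that satisfy the stated requirements with a tolerance $t$ in place of $\iota$ form a product of intervals $R(t)$. By (11), $\widehat g\in R(\iota/4)$.

The set $R(t)$ is determined by the vectors $\operatorname{sign}(b^i)$, $b^i-b_0$ and $w^i$, and by at most $3K$ coordinates of $\widehat g$. All these numbers are bounded by $T$. Keep the signs, round the other numbers to multiples of $T^{-3}$, and call the resulting set $\tilde R(t)$. Rounding moves every endpoint by less than $\iota/4$, so

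$$\widehat g\in\tilde R(\iota/2),\qquad\tilde R(3\iota/4)\subset R(\iota).$$

Each rounded box is described by $O(K)$ indices and $O(K)$ rounded numbers. The possible boxes $\tilde R(\iota/2)$ thus belong to a deterministic family with at most $\exp(CK\ell^2)$ members.

Let $U$ be the union of the members whose closed $\iota/4$-neighborhood in $\|\cdot\|_\infty$ does not meet $\mathcal G$. By Lemma 3,

$$\Pr(\widehat g\in U)\le\Pr(G\notin\mathcal G)+CK^2\ell^4\delta/\iota^3\to0.$$

If $\widehat g\notin U$, then $\tilde R(3\iota/4)$, and hence $R(\iota)$, contains a point of $\mathcal G$. □

## Appendix C. Two Probability Bounds

In this appendix $A$ is a deterministic $n\times n$ matrix with $\|A\|\le C$, and $\|\Omega\|\le C$. The first bound says that a sparse Lipschitz estimator can fit only $O(L)$ units of noise per non-zero coefficient. A union bound over supports would give $\log n$ units.

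**Proposition 2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, with $L\ge1$, and let $x>0$. There is a Borel set that contains $G$ with probability at least $1-e^{-x}$ and on which the following holds. For every $k\ge1$ and every $k$-sparse $v$ with $\|v-F(g)\|\le\sqrt k/\ell$,*

$$(Ag)'v\le\frac{\|v\|^2}{4C_0}+CL(k+x)+\frac{3k\|Ag\|_\infty}{\ell}.$$

*Proof.* Let $\bar F$ be $F$ soft-thresholded coordinatewise at level $1/\ell$. It is also $L$-Lipschitz. Write $G=\Omega^{1/2}Z$ with $Z$ standard normal, and put

$$V=A\Omega^{1/2},\qquad\Gamma(z)=tV'\bar F(\Omega^{1/2}z).$$

Here $t=c/L$ is chosen so that $\Gamma$ is $\frac12$-Lipschitz and $t\|V\|^2\le1/(4C_0)$. The map $z\mapsto z-\Gamma(z)$ is a bi-Lipschitz bijection of $\mathbb R^n$. The change of variables formula for the standard normal density gives

$$\mathbb E\Big[|\det(I-\nabla\Gamma(Z))|\exp\big\{Z'\Gamma(Z)-\tfrac12\|\Gamma(Z)\|^2\big\}\Big]=1.$$

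The gradient of a Lipschitz function vanishes almost everywhere on its zero set. So, almost surely, $\nabla\Gamma(Z)$ has rank at most $\|\bar F(G)\|_0$. Its eigenvalues have modulus at most $1/2$, and the determinant is therefore at least $2^{-\|\bar F(G)\|_0}$ in absolute value. By Markov's inequality, with probability at least $1-e^{-x}$ the point $g=G$ satisfies

$$(Ag)'\bar F(g)\le\frac{\|\bar F(g)\|^2}{8C_0}+\frac{\|\bar F(g)\|_0+x}{t}. \tag{23}$$

Let $g$ satisfy (23), and let $v$ be as in the statement. Outside the support of $v$, at most $k$ coordinates of $F(g)$ exceed $1/\ell$ in absolute value. Hence $\bar F(g)$ and $v$ are supported on a common set of at most $2k$ coordinates.

Soft-thresholding is 1-Lipschitz and moves $v$ by at most $\sqrt k/\ell$, so $\|\bar F(g)-v\|\le2\sqrt k/\ell$. It follows that $\|\bar F(g)-v\|_1\le3k/\ell$ and $\|\bar F(g)\|^2\le2\|v\|^2+8k$. Substituting these bounds in (23) completes the proof. □

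**Lemma 4.** *Let $F:\mathbb R^n\to\mathbb R^n$ be $C_0$-Lipschitz, $R\ge1$ and $1\le\chi\le u$. Then*

$$\Pr\Big(\|F(G)\|\le R\text{ and, for some }j,\ |(AG)_j|\ge u\text{ and }|F_j(G)|\ge\chi\Big)\le CR^2e^{-c\chi u}.$$

*Proof.* Fix $j$, let $\theta'$ be plus or minus the $j$-th row of $A$, and put

$$E=\{g:\ \|F(g)\|\le R,\ \theta'g\ge u,\ |F_j(g)|\ge\chi\}.$$

Choose $t=c\chi$ so that $C_0t\|\Omega\theta\|\le\chi/2$ and $t\,\theta'\Omega\theta\le u$. The law of $G+t\Omega\theta$ has density $\exp(t\theta'g-t^2\theta'\Omega\theta/2)$ with respect to that of $G$, and this density is at least $e^{tu/2}$ on $E$. Hence

$$\Pr(G\in E)\le e^{-tu/2}\Pr(G+t\Omega\theta\in E)\le e^{-tu/2}\Pr\big(|F_j(G)|\ge\chi/2,\ \|F(G)\|\le R+\chi\big).$$

The last event can hold for at most $4(R/\chi+1)^2$ indices $j$ at the same time. Summing over $j$ and the two signs gives the result. □
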